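# How Many Samples Can Be Discarded? Sharp Limits of Unweighted Sample Selection for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample selection methods such as ADASS (Zhao, Gao and Li, 2019) discard part of the training set and minimize the unweighted loss on the rest. Their motivating case is least squares. In this paper, we determine the best worst-case accuracy that any selection criterion can reach in that case. Suppose that at most $m=\rho n$ of $n$ samples in $\mathbb R^d$ are kept, and that $d=o(\min\{m,n-m\})$. We prove that the worst-case relative excess loss is asymptotic to

$$
\Phi_d(\rho)=\begin{cases}\dfrac{(1-\rho)^2}{4\rho}, & \rho\ge \dfrac1{4d-1},\\[3mm] d(1-\rho)-\dfrac{1-\sqrt{1-4d\rho(1-\rho)}}{2}, & \rho\le \dfrac1{4d-1}.\end{cases}
$$

The lower bound holds for the best subset chosen with full knowledge of the data. The upper bound holds in expectation for a randomized rule that never sees the labels. For all $2d\le m<n$, we also determine the excess loss up to universal constants. In particular, discarding half of the samples can cost a factor $9/8$ however large $n$ is, which rules out a guarantee suggested by Gittens and Magdon-Ismail (2023). Finally, we construct strongly convex losses in the plane for which every proper subset has an arbitrarily large loss ratio.

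## 1 Introduction

Consider the finite-sum problem

$$
\min_w f(w):=\sum_{i=1}^n f_i(w),\tag{1}
$$

with minimizer $w^*$. Unweighted sample selection replaces (1) by the sum over a subset $S$, with minimizer $w_S$. Zhao, Gao and Li (2019) propose ADASS, which chooses $S$ from the local Lipschitz constants of the $f_i$. They derive this criterion from least squares, where they bound $\|w^*-w_S\|$ and plot it against the sampling ratio $|S|/n$. We ask what the optimal worst-case curve of error against sampling ratio is.

Three categories of earlier results address least squares on an unweighted subset.

The first category fixes the budget $m$ and allows $n$ to be arbitrary (Hanneke et al., 2025). Volume sampling gives the loss ratio $f(w_S)/f(w^*)\le d+1$ in expectation with $d$ samples (Dereziński and Warmuth, 2018). No larger budget improves this worst case. Borodow (2026) attributes that fact to independent work of Peng and of Huang, and obtains decaying rates by assuming bounded leverage and allowing repetition. These results do not describe the dependence on $m/n$.

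The second category selects well-conditioned submatrices (Avron and Boutsidis, 2013; Ravichandran, 2016). For $m\ge 2d$, such a selection gives a loss ratio $O(n/m)$. These results do not give lower bounds on the loss of a subset chosen with knowledge of the labels.

The third category discards few samples, and is the closest to our work. Gittens and Magdon-Ismail (2023) discard one sample, without seeing the labels, at expected loss ratio at most $1+d/(n-d)^2$. They also discard $n/(d+\sqrt n)$ samples at ratio $1+d/n$. They suggest that a ratio of about $1+d/(n-d)$ should remain possible after $(n-d)/2$ samples are discarded.

None of these results identifies the cost of a given sampling ratio. Our contributions are as follows, where $k=n-m$.

- We prove that the worst-case relative excess loss is always at least $\Phi_d(m/n)$. It equals $(1+o(1))\Phi_d(m/n)$ when $d=o(\min\{m,k\})$, with or without access to the labels. The curve is independent of the dimension above the sampling ratio $1/(4d-1)$.
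- For all $2d\le m<n$, we prove that the worst-case relative excess loss has order $\min\{d,\ k(k+d)/(nm)\}$.
- When $d=o(n)$, we show that the number of samples that can be discarded at ratio $1+d/n$ is $(2+o(1))\sqrt{dn}$. This improves the count $n/(d+\sqrt n)$, and no rule that fits unweighted least squares can do better.
- For general nonnegative strongly convex losses in dimension two, we show that no finite loss ratio can be guaranteed once a single sample must be discarded.

Our results concern the exact minimizer on one selected subset. They do not restrict methods that reweight samples or take small steps on changing subsets, and we make no claims about running time.

## 2 Preliminary

We use the following notation.

- $[n]=\{1,\dots,n\}$, $1\le d\le m<n$, $k=n-m$ and $\rho_d=1/(4d-1)$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $U_S$ consists of the rows of $U$ indexed by $S$, and $P_{TT}$ is a principal submatrix of $P$.
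- Except in Section 6, $f_i(w)=\frac12(y_i-x_i^Tw)^2$, the matrix $X=(x_1,\dots,x_n)$ has rank $d$, and $f(w^*)>0$.

**Definition 1.** A set $S\subseteq[n]$ is *admissible* if $|S|\le m$ and $\{x_i\}_{i\in S}$ spans $\mathbb R^d$. Its *excess* is $\operatorname{ex}(S)=f(w_S)/f(w^*)-1$.

**Definition 2.** The worst-case excess with and without labels is

$$
\mathcal E(n,m,d)=\sup_{X,y}\ \min_S\ \operatorname{ex}(S),\qquad
\mathcal E^\circ(n,m,d)=\sup_X\ \min_\pi\ \sup_y\ \mathbb E_{S\sim\pi}\operatorname{ex}(S).
$$

Here $S$ ranges over admissible sets and $\pi$ over distributions on them. Clearly $\mathcal E\le\mathcal E^\circ$.

For upper bounds we normalize the problem. Let $U=X^T(XX^T)^{-1/2}$ have rows $u_i^T$, and let $r$ be the unit vector in the direction of $y-X^Tw^*$. Then $U^TU=I$ and $U^Tr=0$, and $U$ does not depend on the labels. After an affine change of parameter, the loss ratio is

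$$
L(w)=\sum_i e_i(w)^2=1+\|w\|^2,\qquad e_i(w)=r_i-u_i^Tw .
$$

The *leverages* $\|u_i\|^2$ sum to $d$. Put $z_i=(u_i,r_i)\in\mathbb R^{d+1}$. For $s\in[0,1]^n$, define

$$
A(s)=\sum_i s_iu_iu_i^T,\qquad G(s)=\sum_i s_iz_iz_i^T,\qquad w(s)=\arg\min_w\sum_i s_ie_i(w)^2 .
$$

We write $A_S=A(\mathbf 1_S)$, so that $\operatorname{ex}(S)=\|A_S^{-1}U_S^Tr_S\|^2$.

We need two known tools. The first collects the standard determinant identities behind volume sampling (see Dereziński and Warmuth, 2018). They follow from the Cauchy–Binet formula, Cramer's rule and Schur complements.

**Lemma 1.** *For $|B|=d$ let $\alpha_B=\det(u_i:i\in B)^2$, and for $|C|=d+1$ let $\beta_C=\det(z_i:i\in C)^2$. Write $s^B=\prod_{i\in B}s_i$.*

1. *We have $\det A(s)=\sum_Bs^B\alpha_B$ and $\det G(s)=\sum_Cs^C\beta_C$. In particular, $\sum_B\alpha_B=\sum_C\beta_C=1$ and $\sum_{B\ni i}\alpha_B=\|u_i\|^2$.*
2. *If $A(s)\succ0$, then*
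$$
w(s)=\frac{\sum_{B:\alpha_B>0}s^B\alpha_Bw_B}{\det A(s)},\qquad \sum_is_ie_i(w(s))^2=\frac{\det G(s)}{\det A(s)} .
$$
3. *If $\alpha_B>0$ and $i\notin B$, then $\alpha_Be_i(w_B)^2=\beta_{B\cup\{i\}}$.*

Drawing $B$ with probability $\alpha_B$ gives $\mathbb E L(w_B)\le d+1$. This is the known bound

$$
\mathcal E^\circ(n,m,d)\le d.\tag{2}
$$

**Lemma 2** (Ravichandran, 2016, Theorem 1.7). *Let $P$ be an $N\times N$ symmetric matrix with $0\preceq P\preceq I$. Let $\gamma=\operatorname{tr}(P)/N$ and $\delta=k/N\le1-\gamma$. Then some set $T$ of size $k$ satisfies*
$$
\|P_{TT}\|\le\big(\sqrt{\delta(1-\gamma)}+\sqrt{\gamma(1-\delta)}\big)^2.
$$

For $\delta+\gamma<1$, one minus this bound equals $(1-\delta-\gamma)^2/\big(\sqrt{(1-\delta)(1-\gamma)}+\sqrt{\delta\gamma}\big)^2$, which is at least $(\sqrt{1-\delta}-\sqrt\gamma)^2$. Hence, if $\operatorname{tr}P\le D<N-k$, the set $T$ satisfies

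$$
\|P_{TT}\|\le\frac{(\sqrt k+\sqrt D)^2}{N},\qquad 1-\|P_{TT}\|\ge\frac{(\sqrt{N-k}-\sqrt D)^2}{N}.\tag{3}
$$

The proofs of the results below are given in the appendix.

## 3 A Hard Case: Least Squares on a Simplex

Dereziński and Warmuth (2018) use a regular simplex to show that (2) is tight for $m=d$. We give the vertices unequal masses and split them into groups of samples.

Let $p_0,\dots,p_d>0$ sum to one. Let $a_1,\dots,a_d$ be the standard basis of $\mathbb R^d$, and let $a_0=-p_0^{-1}\sum_{j\ge1}p_ja_j$. Group $j$ consists of $n_j\ge1$ copies of the sample $(x,y)=\sqrt{p_j/n_j}\,(a_j,1)$.

**Lemma 3.** *Let an admissible set $S$ keep a fraction $s_j$ of group $j$. At most one $s_j$ is zero, and if $s_j=0$ the loss ratio is $1/p_j$. If no $s_j$ is zero, the loss ratio is*
$$
\frac{\sum_jp_js_j^{-2}}{\big(\sum_jp_js_j^{-1}\big)^2}.
$$

Now let groups $1,\dots,d$ be single samples of mass $(1-p)/d$ each. Let group $0$ contain the other $n-d$ samples and have mass $p$. A selector has two choices. It can discard one of the single samples, at loss ratio $d/(1-p)$. Or it can keep all of them together with a fraction $x$ of group $0$, at excess

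$$
\psi(p,x)=\frac{p+(1-p)x^2}{(p+(1-p)x)^2}-1=\frac{p(1-p)(1-x)^2}{(p+(1-p)x)^2}.
$$

The function $\Phi_d$ in the abstract arises when $p$ makes the better choice as costly as possible.

**Lemma 4.** *The function $\Phi_d$ is continuous and nonincreasing on $[0,1]$. It satisfies $\Phi_d(0)=d$ and $\Phi_d(\rho_d)\ge\max\{d/3,d-1\}$. Define*
$$
p(\rho)=\begin{cases}\rho/(1+\rho),&\rho\ge\rho_d,\\ 1-d/(1+\Phi_d(\rho)),&\rho\le\rho_d.\end{cases}
$$
*Then $0<p(\rho)<1$, and:*

1. *$\psi(p(\rho),\rho)=\Phi_d(\rho)$, and $\psi(p,\rho)\le\Phi_d(\rho)$ for all $p\in[p(\rho),1]$;*
2. *$d/(1-p(\rho))\ge1+\Phi_d(\rho)$, with equality when $\rho\le\rho_d$.*

**Theorem 1.** *For all $1\le d\le m<n$,*
$$
\mathcal E(n,m,d)\ge\Phi_d\Big(\frac{m-d}{n-d}\Big)\ge\Phi_d\Big(\frac mn\Big)
\qquad\text{and}\qquad
\mathcal E(n,m,d)\ge\frac{kd}{48n^2}.
$$

For $k=(n-d)/2$, the first bound is $\Phi_d(1/2)=1/8$ in every dimension. So the ratio of about $1+d/(n-d)$ suggested by Gittens and Magdon-Ismail (2023) cannot be reached by fitting least squares to the remaining samples.

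Allowing rank-deficient subsets with the minimum-norm solution does not help. Choose $v$ outside the finitely many proper subspaces spanned by features, and add a large multiple of $X^Tv$ to $y$. Admissible sets keep their excess, while all rank-deficient sets become arbitrarily bad.

## 4 Analysis of Sample Selection Rules

In this section, we first observe that the two criteria of Zhao et al. (2019) do not attain Theorem 1. We then give two rules that do so asymptotically, one on each side of $\rho_d$.

### 4.1 Score based Sample Selection

The loss criterion keeps the samples with the largest $f_i(w^*)$. The Lipschitz criterion keeps those with the largest $\|\nabla f_i(w^*)\|$. Take $d=1$, $n\ge3$, $M\ge1$, and

$$
(x_1,y_1)=(M,-1/M),\qquad (x_i,y_i)=(1,3)\ \ (1<i<n),\qquad (x_n,y_n)=(1,7-3n).
$$

Then $w^*=0$, and both criteria discard sample 1 for every $m<n$. Any nonempty set of the other labels has a nonzero integer sum, so $|w_S|\ge1/n$. The excess therefore tends to infinity with $M$.

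This is consistent with the bounds of Zhao et al., which involve the smallest eigenvalue of the selected Gram matrix. Neither criterion controls that eigenvalue relative to the full data. Other limitations of scores are shown by Ayed and Hayou (2023).

### 4.2 Spectrum based Sample Selection

Suppose that $\lambda I\preceq G(\mathbf 1_S)\preceq I$. The Kantorovich inequality, a classical tool for estimates with incorrect weights (Kantorovich, 1948; Tukey, 1948), then bounds the excess by $(1-\lambda)^2/(4\lambda)$. Lemma 2 supplies such a set with $\lambda\approx m/n$, but the set depends on the labels. We remove this dependence by a minimax argument, in which Lemma 2 is applied to a truncation of the covariance of the residual.

**Theorem 2.** *Let $q>0$ and $D=d+q<m$. Then*
$$
\mathcal E^\circ(n,m,d)\le\Big(1+\frac dq\Big)\frac{(\sqrt k+\sqrt D)^4}{4n(\sqrt m-\sqrt D)^2}.
$$
*Moreover, if $k\le d\le m/2$, then $\mathcal E^\circ(n,m,d)\le Ckd/n^2$ for a universal constant $C$.*

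When $d\ll q\ll\min\{m,k\}$, the first bound is asymptotic to $k^2/(4nm)$. This equals $\Phi_d(m/n)$ when $m/n\ge\rho_d$.

### 4.3 Volume based Sample Selection

For $0<\rho<\rho_d$, both Theorem 2 and (2) lie strictly above $\Phi_d(\rho)$. We show that the two choices of Section 3 have counterparts for every design.

Split $[n]$ into $J$ and $J^c$, where $J$ will consist of samples of small leverage. The first choice keeps $J^c$ and thins $J$.

**Lemma 5.** *For $0<x\le1$ and $s=\mathbf 1_{J^c}+x\mathbf 1_J$, we have $\|w(s)\|^2\le\max_\mu\psi(\mu,x)$, where $\mu$ ranges over the eigenvalues of $A_{J^c}$.*

The second choice interpolates at most $d-1$ samples of $J^c$ and fits the remaining directions on $J$. For $H\subseteq J^c$, define

$$
\alpha(H)=\sum_{B:\,B\setminus J=H}\alpha_B,\qquad \bar w_H=\frac1{\alpha(H)}\sum_{B:\,B\setminus J=H}\alpha_Bw_B .
$$

Terms with a zero coefficient are omitted from all sums.

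**Lemma 6.** *For every $J$ and every residual $r$,*
$$
\sum_{H\subseteq J^c,\ |H|\le d-1}\alpha(H)L(\bar w_H)\le d.
$$

The coefficients in Lemma 6 sum to $1-\det A_{J^c}\ge1-\lambda_{\min}(A_{J^c})$. Thus Lemma 5 is effective when this eigenvalue is at least $p(\rho)$, and Lemma 6 is effective when it is smaller. The test uses only the features. The next lemma converts fractional weights into a subset.

**Lemma 7.** *Let $\sum_is_i\le m-\sqrt n$ and $A(s)\succeq\sigma I$ with $\sigma>0$. Suppose that $\|u_i\|^2\le\ell\le\sigma^2/(4d)$ whenever $0<s_i<1$. Then there is a distribution on admissible sets, depending only on $U$ and $s$, such that for every $r$,*
$$
\mathbb E L(w_S)\le\big(1+\sqrt{2\ell}/\sigma\big)^2L(w(s)).
$$

Algorithm 1 combines the three lemmas. Its parameters are $\rho'\in(0,\rho_d]$, $p=p(\rho')$ and $0<\varepsilon<\min\{\rho',(1-p)/2\}$. For an integer $h\ge1$, put

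$$
x_h=\frac\varepsilon h,\quad \tau_h=\varepsilon2^{-h},\quad \sigma_h=\min\{p,\tau_hx_h^d\},\quad \ell_h=\frac{\varepsilon^2\sigma_h^2}{4d},\quad h^+=h+\lceil d/\ell_h\rceil .
$$

---
**Algorithm 1** Label-free selection for small sampling ratios

1. Sort the samples by decreasing leverage.
2. Starting from $h=1$, replace $h$ by $h^+$ until $\sum_{h<i\le h^+}\|u_i\|^2\le\varepsilon$. Set $J=\{i:i>h^+\}$.
3. If $\lambda_{\min}(A_{[h]})\ge p$, set $s=\mathbf 1_{J^c}+\rho'\mathbf 1_J$.
4. Otherwise, let $\mathcal H=\{H\subseteq[h]:|H|\le d-1,\ \alpha(H)\ge\tau_h\}$. Draw $H\in\mathcal H$ with probability proportional to $\alpha(H)$, and set $s=\mathbf 1_H+x_h\mathbf 1_J$.
5. Round $s$ to a set $S$ by Lemma 7.
---

Step 2 is the pigeonhole argument over scales that is familiar from regularity lemmas.

**Theorem 3.** *Fix $d$ and $\rho\in(0,\rho_d]$. If $n\to\infty$ and $m/n\to\rho$, then $\limsup\mathcal E^\circ(n,m,d)\le\Phi_d(\rho)$.*

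## 5 The Price of Discarding Samples

Combining the previous sections gives our main result. The dimension and the sampling ratio may both vary with $n$.

**Theorem 4.** *Along every sequence of triples $(n,m,d)$ with $d/\min\{m,n-m\}\to0$,*
$$
\frac{\mathcal E(n,m,d)}{\Phi_d(m/n)}\to1\qquad\text{and}\qquad\frac{\mathcal E^\circ(n,m,d)}{\Phi_d(m/n)}\to1 .
$$

For example, let $d$ be fixed and $n$ be large. Keeping 90% of the samples costs $1/360$ of the optimal loss, keeping one half costs $1/8$, and keeping one third costs $1/3$.

Theorem 4 also shows that labels, and hence losses and gradients, do not improve the leading constant in the worst case. This differs from the bounded-leverage model of Borodow (2026), where labels are worth a factor of two for $d\le4$.

Without taking a limit, we still obtain the order of the excess.

**Theorem 5.** *There are universal constants $c,C>0$ such that, for all $2d\le m<n$,*
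$$
c\min\Big\{d,\frac{k(k+d)}{nm}\Big\}\le\mathcal E(n,m,d)\le\mathcal E^\circ(n,m,d)\le C\min\Big\{d,\frac{k(k+d)}{nm}\Big\}.
$$

**Corollary 1.** *Let $d=o(n)$. The largest $k$ with $\mathcal E^\circ(n,n-k,d)\le d/n$ is $(2+o(1))\sqrt{dn}$. The same holds for $\mathcal E$.*

## 6 Strongly Convex Losses

Zhao et al. (2019) pass from least squares to general losses, with strongly convex losses as the basic example. For least squares, (2) bounds the excess at every sampling ratio. The next theorem shows that strong convexity alone gives no such bound at any sampling ratio below one.

**Theorem 6.** *For every $n\ge3$ and $\Gamma>1$, there are nonnegative, differentiable, $1$-strongly convex functions $f_1,\dots,f_n$ on $\mathbb R^2$ such that $f(w^*)>0$ and*
$$
f(w_S)\ge\Gamma f(w^*)\qquad\text{for every }\ \emptyset\ne S\subsetneq[n].
$$

The smoothness constants in this example grow with $\Gamma$.

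The lower bounds also restrict the insignificance condition of Zhao et al. Write $h_S=\sum_{i\in S}f_i$. On the domain $\mathbb R^d$, they call the discarded part $\zeta$-insignificant at $w$ if

$$
|h_{S^c}(w_S)-h_{S^c}(w)|\le\zeta\,\big(h_S(w)-h_S(w_S)\big).
$$

For $\zeta\le1$ this implies $f(w_S)\le f(w)$. So in the first example of Theorem 1, no admissible set satisfies the condition once the excess at $w$ is below $\Phi_d(m/n)$. In the example of Theorem 6, no nonempty proper subset satisfies it once $f(w)<\Gamma f(w^*)$.

## 7 Conclusion

We have determined the worst-case cost of unweighted sample selection for least squares. The result is asymptotically exact when $d=o(\min\{m,n-m\})$, and exact up to constants when $m\ge2d$. In both regimes, rules that see only the features match the lower bound for rules that see everything. We have not determined the order for $d<m<2d$. We also leave open whether the branch below $\rho_d$ changes when exactly $m$ samples must be kept.

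## References

- H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 2013.
- F. Ayed and S. Hayou. Data pruning and neural scaling laws: fundamental limitations of score-based algorithms. arXiv:2302.06960, 2023.
- E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
- M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 2018.
- A. Gittens and M. Magdon-Ismail. Reduced label complexity for tight $\ell_2$ regression. arXiv:2305.07486, 2023.
- S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff. Data selection for ERMs. In *Conference on Learning Theory*, 2025.
- L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk*, 1948.
- M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187, 2016.
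- J. W. Tukey. Approximate weights. *Annals of Mathematical Statistics*, 1948.
- S.-Y. Zhao, H. Gao and W.-J. Li. ADASS: Adaptive sample selection for training acceleration. arXiv:1906.04819, 2019.

## Appendix A: Proofs for Section 3

### Proof of Lemma 3

We have $\sum_jp_ja_j=0$, and any $d$ of the $a_j$ are linearly independent. Hence the vector with entries $t_j=1-a_j^Tw$ ranges bijectively over the hyperplane $\sum_jp_jt_j=1$. The full loss is $2f=\sum_jp_jt_j^2$, whose minimum is $1$. The selected problem minimizes $\sum_js_jp_jt_j^2$ on this hyperplane.

If two groups are emptied, the selected rank is less than $d$. If only group $j$ is emptied, the solution has $t_j=1/p_j$ and all other entries zero. If no group is emptied, the solution is $t_j=s_j^{-1}/\sum_lp_ls_l^{-1}$. Substituting into $2f$ gives both formulas. ∎

### Proof of Lemma 4

Since $4d\rho_d=1+\rho_d$, we have $1-4d\rho_d(1-\rho_d)=\rho_d^2$. So both branches of $\Phi_d$ take the value

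$$
d(1+\rho_d)-1=\frac{(2d-1)^2}{4d-1}\ge\max\{d/3,\ d-1\}
$$

at $\rho_d$, and the two definitions of $p(\rho_d)$ agree. Each branch is decreasing, because $\rho(1-\rho)$ increases on $[0,\rho_d]\subseteq[0,1/3]$.

With $t=\sqrt{p/(1-p)}$, we have $\psi(p,\rho)=(1-\rho)^2/(t+\rho/t)^2$. Hence $\psi(\cdot,\rho)$ is nonincreasing for $p\ge\rho/(1+\rho)$. For $\rho>0$, its value at $p=\rho/(1+\rho)$ is $(1-\rho)^2/(4\rho)$. This proves item 1 for $\rho\ge\rho_d$. In that range, item 2 reads $d(1+\rho)\ge(1+\rho)^2/(4\rho)$, which is equivalent to $\rho\ge\rho_d$.

Now let $\rho\le\rho_d$ and $R=1+\Phi_d(\rho)$. Item 2 holds by definition. Since $R\ge d(1+\rho_d)$, we have $p(\rho)\ge\rho_d/(1+\rho_d)\ge\rho/(1+\rho)$. Put

$$
\xi=R-d(1-\rho)=\tfrac12\Big(1+\sqrt{1-4d\rho(1-\rho)}\Big).
$$

Then $\xi^2=\xi-d\rho(1-\rho)=R-d(1-\rho^2)$. Using $1-p(\rho)=d/R$, we obtain

$$
1+\psi(p(\rho),\rho)=\frac{(R-d(1-\rho^2))/R}{(\xi/R)^2}=R .
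$$

Together with the monotonicity of $\psi(\cdot,\rho)$, this proves item 1. ∎

### Proof of Theorem 1

Let $x=(m-d)/(n-d)\le m/n$, and use the example after Lemma 3 with $p=p(x)$. If a single sample is discarded, the excess is $d/(1-p)-1\ge\Phi_d(x)$. Otherwise $s_0\le x$. Since $\psi(p,\cdot)$ is decreasing on $[0,1]$, the excess is then $\psi(p,s_0)\ge\psi(p,x)=\Phi_d(x)$. This includes the case $s_0=0$, where the excess is $1/p-1=\psi(p,0)$.

For the second bound, let $n_0=1$ and $p_0=1/2$. Give each other group mass $1/(2d)$, and divide the remaining $n-1$ samples as evenly as possible, so that $1\le n_j\le2n/d$. If a group is emptied, the excess is at least $1$.

Otherwise, let $k_j$ samples be discarded from group $j$. Then $k_0=0$ and $\sum_jk_j^2\ge\sum_jk_j\ge k$. Put $b_j=s_j^{-1}-1\ge k_j/n_j$, $\mu=\sum_jp_jb_j$ and $v=\sum_jp_jb_j^2$. We have $v\ge kd/(8n^2)$. Since $b_0=0$, the Cauchy–Schwarz inequality gives $\mu^2\le v/2$. By Lemma 3,

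$$
\operatorname{ex}(S)=\frac{v-\mu^2}{(1+\mu)^2}\ge\frac{v/2}{2+v}\ge\frac{\min\{v,1\}}6\ge\frac{kd}{48n^2}.\qquad∎
$$

## Appendix B: Proofs for Section 4

### Proof of Theorem 2

Fix $U$. For each admissible $S$, the excess is a quadratic form $r^TM_Sr$ on $\ker U^T$. Let $\Sigma$ range over the positive semidefinite matrices of trace one whose range lies in $\ker U^T$. The minimax theorem for a bilinear function on compact convex sets gives

$$
\min_\pi\max_r\ \mathbb E_\pi\, r^TM_Sr=\min_\pi\max_\Sigma\ \mathbb E_\pi\operatorname{tr}(\Sigma M_S)=\max_\Sigma\min_S\ \operatorname{tr}(\Sigma M_S).
$$

It therefore suffices to find one good set for each $\Sigma$. Write $\Sigma=\sum_jt_jr^{(j)}r^{(j)T}$, where the $r^{(j)}\in\ker U^T$ are orthonormal, $t_j>0$ and $\sum_jt_j=1$.

*First bound.* Put $g_j=\min\{1,qt_j\}$. Let $V$ have columns $\sqrt{g_j}\,r^{(j)}$, and let $Z=(U,V)$. Then $P=ZZ^T$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le D$. Take $T$ from (3), and set $S=T^c$ and $\lambda=1-\|P_{TT}\|>0$. Since $U^TV=0$,

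$$
\tilde G:=I-Z_T^TZ_T=\begin{pmatrix}A_S&U_S^TV_S\\ V_S^TU_S&I-V_T^TV_T\end{pmatrix},\qquad \lambda I\preceq\tilde G\preceq I .
$$

In particular, $S$ is admissible.

Let $W=A_S^{-1}U_S^TV_S$. For a unit vector $v$, put $z=(-Wv,v)$. Then $\tilde Gz=(0,b)$ for some vector $b$. The inequality $(\tilde G-\lambda I)(I-\tilde G)\succeq0$ gives

$$
\lambda\|z\|^2\le(1+\lambda)v^Tb-\|b\|^2\le\frac{(1+\lambda)^2}4 .
$$

Since $\|z\|^2=1+\|Wv\|^2$, we get $\|W\|^2\le\kappa:=(1-\lambda)^2/(4\lambda)$. The matrix $W$ has $d$ rows, so $\|W\|_F^2\le d\kappa$. Writing $W_j$ for its columns,

$$
\operatorname{tr}(\Sigma M_S)=\sum_j\frac{t_j}{g_j}\|W_j\|^2\le\sum_j\Big(t_j+\frac1q\Big)\|W_j\|^2\le\Big(1+\frac dq\Big)\kappa .
$$

The two inequalities in (3) now give the first bound.

*Second bound.* Let $k\le d\le m/2$, so that $n\le3m/2$. The set $K=\{i:\Sigma_{ii}\le12/n\}$ has size $N\ge11n/12$. Hence $N-k\ge m-n/12\ge7m/8$. Apply (3) to $(UU^T)_{KK}$ with $D=d$. We obtain $T\subseteq K$ of size $k$ such that, for $S=T^c$,

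$$
\|U_T\|^2\le\frac{5d}n,\qquad \lambda_{\min}(A_S)\ge\Big(\sqrt{7/8}-\sqrt{1/2}\Big)^2\frac mn\ge\frac1{30}.
$$

Using $U_S^Tr_S^{(j)}=-U_T^Tr_T^{(j)}$, we conclude that

$$
\operatorname{tr}(\Sigma M_S)\le900\cdot\frac{5d}n\sum_{i\in T}\Sigma_{ii}\le54000\,\frac{kd}{n^2}.\qquad∎
$$

### Proof of Lemma 5

Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $A_{J^c}$, with eigenvalues $\mu_j\in[0,1]$. Put

$$
c_j=v_j^TU_{J^c}^Tr_{J^c}=-v_j^TU_J^Tr_J.
$$

The vectors $U_{J^c}v_j$ are orthogonal with squared norms $\mu_j$. The vectors $U_Jv_j$ are orthogonal with squared norms $1-\mu_j$. So $c_j=0$ when $\mu_j\in\{0,1\}$, and we omit such indices. Bessel's inequality on $J^c$ and on $J$ gives

$$
\sum_j\frac{c_j^2}{\mu_j(1-\mu_j)}=\sum_j\frac{c_j^2}{\mu_j}+\sum_j\frac{c_j^2}{1-\mu_j}\le\|r\|^2=1 .
$$

By the normal equations,

$$
\|w(s)\|^2=\sum_j\frac{(1-x)^2c_j^2}{(\mu_j+(1-\mu_j)x)^2}=\sum_j\psi(\mu_j,x)\frac{c_j^2}{\mu_j(1-\mu_j)},
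$$

and the lemma follows. ∎

### Proof of Lemma 6

Put $\beta(H)=\sum_{C:\,C\setminus J=H}\beta_C$. Fix $H$ with $\alpha(H)>0$, and let $s=\mathbf 1_H+x\mathbf 1_J$ with $0<x\le1$. By Lemma 1,

$$
\det A(s)=\sum_{H'\subseteq H}x^{d-|H'|}\alpha(H'),\qquad
w(s)=\frac{\sum_{H'\subseteq H}x^{|H\setminus H'|}\alpha(H')\bar w_{H'}}{\sum_{H'\subseteq H}x^{|H\setminus H'|}\alpha(H')},\tag{4}
$$

and $\det G(s)=\sum_{H'\subseteq H}x^{d+1-|H'|}\beta(H')$. We bound the loss of $\bar w_H$ on three sets of samples.

*On $J$.* Lemma 1(2) gives $\sum_{i\in J}e_i(w(s))^2\le\det G(s)/(x\det A(s))$. As $x\to0$, we have $w(s)\to\bar w_H$, and the right side tends to $\beta(H)/\alpha(H)$. Hence $\alpha(H)\sum_{i\in J}e_i(\bar w_H)^2\le\beta(H)$.

*On $H$.* Every $w_B$ in the average $\bar w_H$ interpolates $H$, so the loss is zero.

*On $J^c\setminus H$.* For each such $i$, Jensen's inequality and Lemma 1(3) give $\alpha(H)e_i(\bar w_H)^2\le\beta(H\cup\{i\})$.

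Adding the three bounds,

$$
\alpha(H)L(\bar w_H)\le\beta(H)+\sum_{i\in J^c\setminus H}\beta(H\cup\{i\}).
$$

Now sum over $|H|\le d-1$. A given term $\beta(H')$ occurs at most $|H'|+1\le d$ times if $|H'|\le d-1$. It occurs at most $d$ times if $|H'|=d$, and never if $|H'|=d+1$. Since $\sum_{H'}\beta(H')=1$, the total is at most $d$. ∎

### Proof of Lemma 7

Let $\xi_i$ be independent Bernoulli variables with means $s_i$, and let $S=\{i:\xi_i=1\}$. Chebyshev's inequality gives $\Pr(|S|>m)\le1/4$. Also,

$$
\mathbb E\|A_S-A(s)\|_F^2=\sum_is_i(1-s_i)\|u_i\|^4\le\frac{\ell d}4\le\frac{\sigma^2}{16},
$$

so $\Pr(\|A_S-A(s)\|>\sigma/2)\le1/4$. The event $\Omega=\{|S|\le m,\ A_S\succeq\sigma I/2\}$ thus has probability at least $1/2$, and it does not involve the labels. We use the law of $S$ conditioned on $\Omega$.

The normal equations for $w(s)$ give, on $\Omega$,

$$
w_S-w(s)=A_S^{-1}\sum_i(\xi_i-s_i)\,u_i\,e_i(w(s)).
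$$

Before conditioning, the sum has mean squared norm at most $\ell L(w(s))/4$. Hence $\mathbb E[\|w_S-w(s)\|^2\mid\Omega]\le2\ell L(w(s))/\sigma^2$. Since $\sqrt{L(w)}=\|(1,w)\|$, Minkowski's inequality completes the proof. ∎

### Proof of Theorem 3

Run Algorithm 1 with a fixed $\rho'\in(0,\rho)$ and a fixed $\varepsilon$ in the allowed range.

The intervals tested in Step 2 are disjoint, and the leverages sum to $d$. So the step stops within $\lceil d/\varepsilon\rceil$ tests, and $h^+$ is bounded in terms of $d,\rho',\varepsilon$ alone. By the sorting, every sample in $J$ has leverage at most $d/h^+\le\ell_h$. Since $x_h\le\rho'$, both branches satisfy $\sum_is_i\le h^++\rho'n\le m-\sqrt n$ for all large $n$, uniformly in $U$.

In Step 3, we have $A(s)\succeq A_{J^c}\succeq pI\succeq\sigma_hI$. Lemma 5 and Lemma 4 give

$$
L(w(s))\le1+\Phi_d(\rho')=\frac d{1-p}.
$$

In Step 4, we first bound the total weight of $\mathcal H$. By Lemma 1(1), the sets $B\subseteq[h]$ have total weight $\det A_{[h]}\le\lambda_{\min}(A_{[h]})<p$. The sets $B$ that meet $\{h+1,\dots,h^+\}$ have total weight at most $\varepsilon$. The sets $H\subseteq[h]$ with $\alpha(H)<\tau_h$ account for at most $2^h\tau_h=\varepsilon$. Therefore

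$$
\sum_{H\in\mathcal H}\alpha(H)\ge1-p-2\varepsilon>0 .
$$

For $H\in\mathcal H$, (4) gives $\det A(s)\ge\tau_hx_h^d$. Since $A(s)\preceq I$, this implies $A(s)\succeq\sigma_hI$. The denominator of $w(s)$ in (4) is at least $\alpha(H)$, so convexity of $L$ gives

$$
\alpha(H)L(w(s))\le\sum_{H'\subseteq H}x_h^{|H\setminus H'|}\alpha(H')L(\bar w_{H'}).
$$

Sum this over $H\in\mathcal H$. Each $H'$ that appears has size at most $d-1$, and its powers of $x_h$ sum to at most $(1+x_h)^h\le e^\varepsilon$. By Lemma 6,

$$
\mathbb E_HL(w(s))\le\frac{e^\varepsilon d}{1-p-2\varepsilon}.
$$

In both branches, Lemma 7 applies with $\sigma=\sigma_h$ and $\ell=\ell_h$, and costs a factor of at most $(1+\varepsilon)^2$. No step of the algorithm uses the labels. Hence

$$
1+\limsup\mathcal E^\circ(n,m,d)\le\frac{(1+\varepsilon)^2e^\varepsilon d}{1-p-2\varepsilon}.
$$

As $\varepsilon\to0$, the right side tends to $1+\Phi_d(\rho')$. Letting $\rho'\uparrow\rho$ finishes the proof. ∎

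## Appendix C: Proofs for Sections 5 and 6

### Proof of Theorem 4

By Theorem 1, it suffices to show that $\limsup\mathcal E^\circ/\Phi_d(m/n)\le1$. Every subsequence has a further subsequence of one of the following four kinds.

1. $m/n\ge\rho_d$ throughout. Theorem 2 with $q=\sqrt{d\min\{m,k\}}$ gives $\mathcal E^\circ\le(1+o(1))k^2/(4nm)=(1+o(1))\Phi_d(m/n)$.
2. $m/n<\rho_d$ and $d\to\infty$. Then $\Phi_d(m/n)\ge d-1$, and (2) applies.
3. $d$ is constant and $m/n\to0$. Then $\Phi_d(m/n)\to d$, and (2) applies.
4. $d$ is constant and $m/n\to\rho\in(0,\rho_d]$. Then Theorem 3 and the continuity of $\Phi_d$ apply. ∎

### Proof of Theorem 5

Suppose that $k>d$. Theorem 1 and Lemma 4 give $\mathcal E\ge\min\{d/3,\ k^2/(4nm)\}$, and $k^2\ge k(k+d)/2$. For the upper bound, take $q=d/2$ in Theorem 2. Then $D\le3m/4$ and $D\le3k/2$, so $\mathcal E^\circ=O(k^2/(nm))$.

Suppose that $k\le d$. Then $m<n\le3m/2$, so $kd/n^2\le k(k+d)/(nm)\le3kd/n^2$. The second bounds of Theorems 1 and 2 apply.

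In both cases, (2) supplies the other term in the minimum. ∎

### Proof of Corollary 1

Fix $c>0$ and take $k=\lceil c\sqrt{dn}\rceil$. Then $d=o(k)$ and $m/n\to1$. By Theorem 4, both $\mathcal E$ and $\mathcal E^\circ$ equal $(c^2/4+o(1))\,d/n$. Both are nondecreasing in $k$, so the threshold is at $c=2$. ∎

### Proof of Theorem 6

*The polygon.* Let $\theta_1,\dots,\theta_{n-1}$ be unit vectors at equally spaced angles from $-\pi/4$ to $\pi/4$, and let $\theta_n=(-1,0)$. The polygon $Q=\{w:\theta_i^Tw\le1\text{ for all }i\}$ is bounded and is circumscribed about the unit circle. At any point of $Q$, at most two constraints are active. If two are active, their normals are cyclically adjacent.

Let $N_i$ be the union, over $w\in Q$, of the cones generated by the normals other than $\theta_i$ that are active at $w$. This is a finite union of closed cones, and $\theta_i\notin N_i$. Also, every vector of $N_n$ has a nonnegative first coordinate.

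*The losses.* For $\Lambda,M>1$, put $c_i=-\Lambda^i\theta_i$ for $i<n$ and $c_n=\sum_{i<n}\Lambda^i\theta_i$. Define

$$
f_i(w)=\tfrac12\|w-c_i\|^2+M\max\{0,\theta_i^Tw-1\}^2 .
$$

These functions are nonnegative, differentiable and $1$-strongly convex. Since $\sum_ic_i=0$, we have $w^*=0$. The value $f(0)$ is positive and does not depend on $M$.

*Choice of $\Lambda$.* For $\emptyset\ne S\subsetneq[n]$, let $v_S$ minimize $\sum_{i\in S}\frac12\|w-c_i\|^2$ subject to $\theta_i^Tw\le1$ for all $i\in S$. We claim that $v_S\notin Q$ once $\Lambda$ is large.

Suppose that $v_S\in Q$. Then $\|v_S\|$ is bounded independently of $\Lambda$. The optimality conditions show that

$$
g=\sum_{l\in S}c_l-|S|\,v_S
$$

lies in $N_i$ for every $i\notin S$. There are two cases.

- If $n\in S$, let $i$ be the largest index outside $S$. Then $\sum_{l\in S}c_l=\sum_{l\notin S}\Lambda^l\theta_l$, so $\Lambda^{-i}g=\theta_i+O(1/\Lambda)$. For large $\Lambda$, this lies outside the closed cone $N_i$.
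- If $n\notin S$, the first coordinate of $g$ is at most $-\Lambda/\sqrt2+O(1)$. For large $\Lambda$ it is negative, so $g\notin N_n$.

Both cases give a contradiction. There are finitely many sets $S$, so we can fix one $\Lambda$ for which the claim holds for all of them.

*Choice of $M$.* Let $M\to\infty$. We have

$$
\sum_{i\in S}f_i(w_S)\le\sum_{i\in S}f_i(v_S)=\sum_{i\in S}\tfrac12\|v_S-c_i\|^2 .
$$

So $w_S$ stays bounded, and each of its limit points is feasible and optimal for the problem defining $v_S$. By uniqueness, $w_S\to v_S$. Since $v_S\notin Q$, some index $i$ has $\theta_i^Tv_S>1$. Therefore

$$
f(w_S)\ge M\max\{0,\theta_i^Tw_S-1\}^2\to\infty .
$$

For large $M$, this exceeds $\Gamma f(0)$ for every nonempty proper subset $S$. ∎
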